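# Local Oracles Do Not Suffice for Model-free Exploration in Coverable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverability and Bellman completeness together make online reinforcement learning sample efficient with general function classes. The algorithm that achieves this optimizes over all $H$ layers at once. In the special case of low-rank MDPs, a min-max problem over two layers is enough. We show that no such local algorithm exists in general. Our oracle exactly solves any nested max-min problem, with any objective, over the value classes of $w$ layers chosen by the learner. If $w=o(H^{1/3})$, no algorithm learns with polynomially many episodes and oracle calls, even with four actions. The bound is unconditional. Its main ingredient is a combination lock whose optimal value function looks, on any $w$ layers, like a process that soon forgets the agent's actions.

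## 1 Introduction

Dynamic programming makes long horizons manageable by splitting a problem with $H$ steps into $H$ problems with one step each. In reinforcement learning (RL) with function approximation, this works once good data is available. If the function class is closed under Bellman backups, one regression per layer gives a near-optimal policy (Chen and Jiang, 2019). Can an agent also *collect* good data by optimizing over a few layers at a time?

For low-rank MDPs with unknown features, it can. The MOFFLE algorithm of Modi et al. (2021) explores using a min-max objective over two adjacent layers, and Mhammedi et al. (2023a) removed its reachability assumption. The contrastive and inverse-kinematics methods for block MDPs also couple only two layers (Misra et al., 2020; Mhammedi et al., 2023b).

The statistical theory reaches much further. Xie et al. (2023) showed that Bellman completeness suffices whenever the MDP is *coverable*, meaning that some distribution dominates the occupancies of all policies. Low-rank MDPs with finitely many actions are an example. Their guarantee is for GOLF (Jin et al., 2021), which searches jointly over value functions for every layer. This leaves open whether a better local objective could achieve the same generality.

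We prove that none can. We hide the optimal value function among exponentially many decoys, and doing so requires overcoming two obstacles.

The first is coverability. In an ordinary combination lock, a high value at a late layer shows that an early action was correct. Many decoys with this property would force the state to record every past action. We build a lock in which the effect of any few actions is later cancelled exactly, so that its decoys need only a short memory.

The second is completeness. The backups of each decoy must belong to the class, and a min-max oracle could recognize a decoy by its backups. We run many locks in parallel and arrange that, on the layers being examined, every such backup has an identically distributed counterpart among the true functions.

**Summary of contributions.**

- Section 2 defines a general local oracle, and Section 3 compares it with those of earlier work.
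- Section 4 states the lower bound and describes the hard MDP.
- Section 5 constructs the lock and a short-memory imitation of it.
- Section 6 turns these imitations into a Bellman-complete class.
- Section 7 gives the proofs, and Section 8 discusses the limits of the result.

## 2 Problem Setting

An episodic MDP has a finite state space $\mathcal X$, action set $\mathcal A$ and horizon $H$. An episode produces $x_1,a_1,\dots,x_H,a_H,x_{H+1}$, and the agent then observes a reward $R(x_{H+1})\in[0,1]$. We write $[H]=\{1,\dots,H\}$, let $d_h^\pi$ be the law of $(x_h,a_h)$ under policy $\pi$, and set

$$(P_hV)(x,a)=\mathbb E[V(x_{h+1})\mid x_h=x,a_h=a],\qquad V_f(x)=\max_a f(x,a).$$

**Definition 1 (Coverability; Xie et al., 2023).** The coefficient $C_{\rm cov}$ is the least $C$ for which there are distributions $\beta_1,\dots,\beta_H$ with $d_h^\pi\le C\beta_h$ for every $h$ and every policy $\pi$.

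The agent is given finite classes $\mathcal F_1,\dots,\mathcal F_H$ of functions $\mathcal X\times\mathcal A\to[0,1]$.

**Assumption 1 (Bellman completeness).** We have $P_HR\in\mathcal F_H$, and $P_hV_f\in\mathcal F_h$ for all $h<H$ and $f\in\mathcal F_{h+1}$.

**Access to the function class.** Each member of a class has a *name*, a bit string that plays the role of a parameter vector. Different names may denote the same function, and $|\mathcal F|$ counts all names. The agent reaches the classes through the following oracle.

**Definition 2 (Oracle call).** A call specifies a set of layers $S\subseteq[H]$, a list of states, and a zero-sum game with at most $H$ moves.

- A maximizer and a minimizer move alternately, starting with the maximizer.
- Each move is a possibly empty list of members of $\bigcup_{h\in S}\mathcal F_h$.
- The payoff is any $[-\infty,\infty]$-valued function of the chosen members' layers, names, and values on the listed states at all actions.

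The oracle returns the lexicographically first optimal opening move, together with its values on the listed states. The *width* of the call is $|S|$.

The layers in $S$ need not be adjacent and may change between calls. Evaluating a named function has width one, as do regression and cost-sensitive classification. Contrastive objectives, multi-step inverse kinematics and the min-max-min objective of MOFFLE all have width two. Constraints and auxiliary parameters, such as linear weights, are absorbed into the payoff.

**Learning goal.** An algorithm has *width* $w$ if all its calls have width at most $w$. It has *budget* $T$ if it uses at most $T$ episodes and $T$ calls, with all lists of length at most $T$. Calls may be made during episodes, and all other computation is free.

We call an algorithm *oracle-efficient* if it finds an $\varepsilon$-optimal policy with probability at least $1/2$ within budget

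$$\mathrm{poly}\big(C_{\rm cov},H,|\mathcal A|,\log|\mathcal F|,\log|\mathcal X|,1/\varepsilon\big),$$

given upper bounds on these quantities. The budget includes executing the output policy once.

## 3 Related Literature

**Algorithms with global optimization.** OLIVE (Jiang et al., 2017) and GOLF select the most optimistic sequence of value functions consistent with the data. Under Assumption 1, Xie et al. (2023, Theorem 1) bound the regret of GOLF over $T$ episodes by $\tilde O\big(H\sqrt{C_{\rm cov}T\sum_h\log|\mathcal F_h|}\big)$. Each step of GOLF is a two-move call of width $H$. The maximizer proposes $f_1,\dots,f_H$, and the minimizer tries to exhibit a much better fit to one of the backups.

**Algorithms with local optimization.** Efficient methods rely on further structure or further access. Besides the low-rank and block MDP algorithms above, there are methods for linear Bellman-complete classes (Golowich and Moitra, 2024; arXiv:2612.08768). Under variants of coverability, there are methods that use model or weight-function classes (Amortila et al., 2024) or resets (Mhammedi et al., 2024). Song et al. (2023) instead assume offline data with good coverage.

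**Lower bounds.** Dann et al. (2018) show that one particular algorithm, OLIVE, is NP-hard to implement. Kane et al. (2022) prove hardness under linear realizability, without completeness.

The closest work is that of Golowich et al. (2024), who rule out a regression oracle for block MDPs, and of Rohatgi and Foster (2025), who do so for low-rank MDPs. Both use cryptographic assumptions and concern a specific one-layer oracle. In both settings a two-layer oracle restores efficiency. Our result excludes all oracles of the form in Definition 2 at once, for every width $o(H^{1/3})$.

| Work | Setting | Oracle | Efficient? |
|---|---|---|---|
| Modi et al. (2021); Mhammedi et al. (2023a) | Low-rank | Min-max, two layers | Yes |
| Golowich et al. (2024) | Block | Regression, one layer | No (cryptographic) |
| Rohatgi and Foster (2025) | Block | Regression, two layers | Yes |
| Rohatgi and Foster (2025) | Low-rank | Regression, one layer | No (cryptographic) |
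| Xie et al. (2023) | Coverable, complete | Max-min, $H$ layers | Yes |
| **This paper** | Coverable, complete | Any game, $o(H^{1/3})$ layers | **No (unconditional)** |

**Related techniques.** Hiding a solution from an optimization oracle is in the spirit of Hazan and Koren (2016). Correcting low-degree Fourier coefficients to obtain limited independence follows Alon et al. (2003). Random encodings are used as in Shoup (1997). We translate alternating quantifiers into circuits as in Furst et al. (1984), and then apply a theorem of Boppana (1997). Our MDP is an exogenous block MDP (Efroni et al., 2022), and we use the observation of Xie et al. (2023) that exogenous noise does not increase coverability.

## 4 Main Lower Bound Framework

**Theorem 1.** Let $n$ be larger than an absolute constant, let $1\le w\le n/600$, and put $H=2wn^2$. There is a distribution over MDPs with horizon $H$ and classes $\mathcal F_1,\dots,\mathcal F_H$ with the following properties.

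1. Every instance has four actions, satisfies Assumption 1, and has optimal value at least $0.99$. Moreover,
$$C_{\rm cov}\le 2^{4500w^2n},\qquad \log|\mathcal F|=O(H^3),\qquad \log|\mathcal X|=H^{O(1)}.$$
2. Every algorithm with width $w$ and budget $T\le 2^{H/20}$ receives zero reward in all of its episodes, with probability at least $0.99$.

Write $C$ for the bound on $C_{\rm cov}$. The required budget is then $C^{\Omega(\sqrt{H/w^3})}$, which is $C^{\Omega(\log C)}$ for constant width.

**Corollary 2.** Under coverability and Bellman completeness, no algorithm of width $o(H^{1/3})$ is oracle-efficient.

Theorem 1 also limits reward-free exploration. A policy whose occupancies dominate those of all policies up to a factor $c$ earns reward with probability at least $0.99/c$. So a local algorithm cannot efficiently build a policy cover of the kind MOFFLE produces.

The rest of this section describes the MDP. Throughout,

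$$m=300w,\qquad k=wn,\qquad H=2kn,\qquad \rho=2^{-n}.$$

**Locks.** A lock is a randomized machine that reads bits $z_1,z_2,\dots$. Its *status* is alive (1) or dead (0), and it starts alive. The state of a live lock determines a bit $A_t$, which says whether step $t$ is *armed*. At step $t$ the lock draws a trigger $D_t\sim\mathrm{Ber}(2/3)$, and it dies exactly when

$$A_t=D_t=1\quad\text{and}\quad z_t=0.$$

A dead lock stays dead. Inputs are *blind* if they are i.i.d. $\mathrm{Ber}(1/4)$, so a blind input survives an armed step with probability $1/2$.

Under blind inputs, let $\zeta_t$ be the law of the state after $t$ steps, conditioned on being alive. Let $\eta_t$ be the probability of dying at step $t$, given survival until then. Section 5 specifies how the bits $A_t$ are generated.

**Dynamics and reward.** The MDP runs $k$ independent locks for $n$ *rounds* of $2k$ layers each.

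- At the $i$-th layer of round $t$, for $i\le k$, lock $i$ takes its step $t$. A uniform *key* $b\in\mathcal A$ is drawn on entering the layer, and the input is $\mathbf 1\{a=b\}$.
- The other $k$ layers of the round are *idle*.
- The transition out of the last idle layer holds a *lottery*. Each lock is killed with probability $\rho$ and then restarted with probability $\rho$, all independently. A restart in round $t$ replaces the state, alive or dead, with a draw from $\zeta_t$.

The reward is 1 if all locks are alive at the end, and 0 otherwise. We call the locks and the current key the *true system*.

**States.** The latent state consists of the true system and two further parts that do not affect it.

- The *window* holds the last $6mk$ actions, or all actions if there have been fewer.
- The *noise* holds a uniform seed in $\{0,1\}^H$, drawn at the start of the episode. It also holds one uniform vector $\xi_h\in\mathbb Z_M^{2k}$ for each transition made so far. Here $M$ is the least common denominator of $2/3,\rho,\eta_1,\dots,\eta_n$.

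At each layer, latent states are encoded by an independent, uniformly random injection into $\mathcal X=\{0,1\}^\ell$. The length $\ell$ is fixed in Section 6. Unused strings lead to unused strings, and the reward and all functions vanish on them.

## 5 Self-Compensating Locks

The lock works in blocks of $m$ steps. Each block is either lenient (type 0) or harsh (type 1). The inputs in one block determine the odds that the next is lenient. We choose these odds so that fixing any $w$ inputs of a block leaves the chance of surviving both it and the next block unchanged. Getting all inputs right still guarantees survival.

Let $\mu$ be the product $\mathrm{Ber}(1/4)$ law on $\{0,1\}^m$. We also write $\mu$ for its marginals. Put $L=\sum_{j\le w}\binom mj3^j$.

**Lemma 3.** For each $g\ge0$ with $\mathbb E_\mu g=1$, there is $\bar g:\{0,1\}^m\to[0,2L]$ such that $\mathbb E_\mu[g+\bar g\mid z_I]=L$ whenever $|I|\le w$.

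**Arming a block.** Let $g_*=\mathbf 1_{\{\mathbf 1\}}/\mu(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Define

$$\nu_0=\mu,\qquad \nu_1=\frac{g_*+\bar g_*}{L}\,\mu.$$

These two distributions agree on every set of at most $w$ coordinates. At the start of a block of type $d$, the lock draws the block's whole pattern $A\in\{0,1\}^m$ from

$$p_d(A)=s_d\,2^{|A|}\nu_d(A),$$

where $|A|$ counts the ones and $s_d$ normalizes. The first block has type 0.

**Choosing the next type.** With pattern $A$ and inputs $z$, the lock survives the block with probability

$$\sigma(A,z)=3^{-|\{i:\,A_i=1,\ z_i=0\}|}.$$

The function $g_A(z)=2^{|A|}\sigma(A,z)$ has $\mu$-mean one. In particular, a block of type $d$ is survived with probability $s_d$ under blind inputs. After survival, the next block has type 0 with probability

$$q(A,z)=\frac{s_1}{s_0-s_1}\cdot\frac{\bar g_A(z)}{g_A(z)}.$$

A live lock stores only its current pattern and the inputs received in the current block.

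**Lemma 4.** We have $s_1<s_0=(4/5)^m$ and $0\le q\le1$. Let $\bar s=qs_0+(1-q)s_1$. For every $A$ and every $|I|\le w$,

$$\mathbb E_{z\sim\mu}\big[2^{|A|}\sigma(A,z)\,\bar s(A,z)\,\big|\,z_I\big]=Ls_1. \tag{1}$$

**Plans.** Fix a set $J$ of at most $w$ steps. Fix the inputs at those steps, and let the others be blind. For a given block, let $I$ be its positions that lie in $J$, and draw all its inputs and triggers in advance.

The block's *plan* is $(\alpha,\tau)$, where $\alpha=A_I$ and $\tau$ is the first position $i\notin I$ with $A_i=D_i=1$ and $z_i=0$. If there is no such position, then $\tau=\infty$ and the plan is *safe*.

**Lemma 5.** Condition on survival through a block with plan $(\alpha,\infty)$, and on all earlier plans. The next plan has a law $K(\cdot\mid\alpha,z_I)$ that does not depend on the earlier plans or on inputs to other blocks. This law gives positive mass to unsafe plans, and

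$$K\big((\alpha',\infty)\mid\alpha,z_I\big)=\frac{Ls_1\,2^{|\alpha'|-|\alpha|}\,\mu(\alpha')}{\sigma(\alpha,z_I)}. \tag{2}$$

The kernel depends on the block through $J$, which we suppress. The denominator in (2) is exactly the probability of surviving the steps in $I$. This cancellation makes the following imitation possible.

**Shadows.** A *$J$-shadow* reads inputs only at steps in $J$. A live shadow stores a plan, the inputs read in the current block, and a bit saying whether it is *anchored*. Its first plan has the law of the lock's first plan, and it starts anchored exactly when that plan is safe. It then evolves as follows.

1. At a position $i\notin I$, it dies if $\tau=i$.
2. At a position $i\in I$, its armed bit is $\alpha_i$, and it draws a trigger $D_i$. If $\alpha_i=D_i=1$, it becomes unanchored. If also $z_i=0$, it dies.
3. If it ends a block anchored, it draws from $K(\cdot\mid\alpha,\mathbf 0)$. If the result is safe, it adopts that plan and stays anchored.
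4. In every other case in which it ends a block alive, it becomes unanchored. It makes a separate draw from $K(\cdot\mid\alpha,z_I)$ conditioned to be unsafe, and adopts that plan.

The *anchor* of a shadow is its plan if it is anchored, and $\bot$ if it is unanchored or dead. The *record* of a lock or shadow is its sequence of statuses, together with its armed bits at the steps of $J$ that it reaches alive.

**Lemma 6.**

(a) For any fixed inputs on $J$, the shadow's record has the same law as the record of a lock whose other inputs are blind.

(b) Two shadows that start with the same anchor and use the same randomness keep the same anchor, whatever their inputs.

(c) If they also receive the same inputs, their states are equal after $2m$ steps.

## 6 Bellman-Complete Decoys

Fix a nonempty $S\subseteq[H]$ with $|S|\le w$. Let $J$ be the set of rounds that meet $S$. Let $U$ be the set of locks that take a step at some layer of $S$. Both sets have size at most $w$. A *run* is a maximal interval of consecutive rounds in $J$.

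A *decoy of type $S$* is a simulated system of $k$ locks, driven by the agent's actions and the noise.

**Randomness.** For every seed, the decoy has an independent random *tape*, which is fixed once the instance is drawn. A *fresh coin* of bias $p$ at layer $h$ is

$$\mathbf 1\{(\xi_{h,j}+\omega)\bmod M<pM\}.$$

Each such coin has its own coordinate $j$ and its own uniform tape entry $\omega\in\mathbb Z_M$. For a fixed tape, the coins of a transition are independent, with the stated biases, given the current state and action. For fixed noise, all coins are independent, with the stated biases, over the choice of tape.

**Simulated locks.** A lock outside $U$ has only a status. It starts alive and dies at step $t$ on a fresh coin of bias $\eta_t$.

A lock in $U$ is a $J$-shadow. Its keys are uniform tape entries, its triggers are fresh coins, and its plans are drawn using the tape. A restart in round $t$ loads a state from the tape. That state has the law of a lottery-free shadow after $t$ steps with blind inputs, conditioned on being alive.

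All lottery coins are fresh coins, with the following exception.

**Passwords.** Give each lock in $U$ its own stretch of $n$ idle layers in every round. For each run $[t_0,t_1]$ with $t_0>1$, the tape gives that lock a uniform password in $\mathcal A^n$. Define two bits:

- $G=1$ if the agent plays the password during the lock's stretch in round $t_0-1$.
- $W=1$ if the lock has no restart in rounds $t_0,\dots,t_1$.

Suppose the lock's anchor is $\bot$ just after the kill coin of round $t_0-1$. Then its restart coin $r$ in round $t_0-1$, and its kill coin $\kappa$ in round $t_1+1$ if that round exists, are replaced by

$$r=r^0\vee G,\qquad \kappa=\kappa^0\vee(G\wedge\neg r^0\wedge W). \tag{3}$$

The bits $r^0$ and $\kappa^0$ are drawn using the tape. The bias of $r^0$ is $\rho/(1+\rho)$. The bias of $\kappa^0$ is $\rho^2$ if $r^0=W=1$, and $\rho$ otherwise.

A password thus revives a lock for the duration of one run. The maximum in a Bellman backup uses every password, which erases the dependence on the shadows' internal states.

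**Lemma 7 (Short memory).** The state of a decoy is determined by its tapes, the noise and the window. It is therefore a function of the MDP state.

For the true system or a decoy, let $y_h\in\{0,1\}^k$ be the vector of statuses at layer $h$. The *view* at layer $h$ consists of $y_h$ and, if a live lock steps at that layer, its armed bit and key.

**Lemma 8 (Equal views).** Fix the actions and the noise of an episode. The views at the layers of $S$ have the same joint law for the true system as for a decoy of type $S$ with a random tape.

**Value functions.** For $v:\{0,1\}^k\to[0,1]$, we define three operations.

- If lock $i$ takes step $t$ at layer $h$, let $(E_hv)(y)=(1-\eta_t)v(y)+\eta_tv(y^{i\to0})$, where $y^{i\to0}$ is $y$ with coordinate $i$ set to zero.
- Let $(\Lambda v)(y)$ be the expectation of $v$ after an ordinary lottery applied to $y$.
- For $B\subseteq[k]$, let $v^B$ be $v$ with the coordinates in $B$ set to one.

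Let $\Gamma_{H+1}$ contain only the function $y\mapsto\prod_iy_i$, and define

$$\Gamma_h=\begin{cases}\{v,\ E_hv:\ v\in\Gamma_{h+1}\}&\text{if a lock steps at layer }h,\\ \{\Lambda v^B:\ v\in\Gamma_{h+1},\ B\subseteq[k]\}&\text{if layer }h\text{ ends a round},\\ \Gamma_{h+1}&\text{otherwise.}\end{cases}$$

All these functions are nondecreasing, and $|\Gamma_h|\le4^{kn}=2^H$. For a given system and $v\in\Gamma_{h+1}$, put

$$f_h^v=P_h(v\circ y_{h+1}).$$

The true system contributes all the functions $f_h^v$ at every layer. A decoy contributes all of its functions $f_h^v$ at layers $h\in S$. At a layer $h\notin S$, it contributes $P_hV_f$ for each $f$ that it contributes at layer $h+1$. In particular, it contributes nothing after the last layer of $S$.

**Lemma 9 (Closure).** The functions contributed by any one system are closed under Bellman backups. For $h\in S$, the value $f_h^v(x,a)$ is the same function of the view and the action for the true system as for a decoy of type $S$.

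**The class.** For each $S$, draw $N=2^{H^3}$ independent decoys of type $S$. Together these form the *pool*. Include each decoy independently with probability $1/2$. The class $\mathcal F_h$ consists of the layer-$h$ functions of the true system and of the included decoys.

Take $\ell$ minimal such that $2^{\ell-H}$ exceeds both the number of latent states and the total number of true and pool functions. Give these functions distinct, uniformly random names in $\{0,1\}^\ell$.

## 7 Proofs

### 7.1 Proof Outline

Section 7.2 establishes the cancellation (1) and deduces that a shadow imitates a lock. Section 7.3 shows that decoys fit inside the state space and are closed under backups. On the layers of any one call, the true system then looks like one more decoy.

Section 7.4 shows that one more decoy almost never changes the oracle's answers. The learner therefore acts as if the true functions were absent, and the true locks receive blind inputs.

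### 7.2 Proofs for Locks and Shadows

**Proof of Lemma 3.** The functions $\chi_I(z)=\prod_{i\in I}(4z_i-1)/\sqrt3$ form an orthonormal basis under $\mu$, and $|\chi_I|\le3^{|I|/2}$. Put

$$\Pi g=\sum_{|I|\le w}\mathbb E_\mu[g\chi_I]\,\chi_I,\qquad \bar g=L-\Pi g.$$

Since $g$ is a density, $|\mathbb E_\mu[g\chi_I]|\le3^{|I|/2}$. Hence $|\Pi g|\le L$ and $\bar g\in[0,2L]$. Every basis function in the expansion of $g-\Pi g$ involves more than $w$ coordinates. Each therefore has mean zero given any $w$ coordinates. ∎

**Proof of Lemma 4.** We have $1/s_0=\mathbb E_\mu2^{|A|}=(5/4)^m$. Since $\nu_1(\mathbf 1)\ge1/L$, we also have $1/s_1\ge2^m/L$. Next, $L\le(3em/w)^w=(900e)^w$, so

$$4L^2\le(2.4\cdot10^7)^w\le(16/15)^{300w}=(16/15)^m.$$

Thus $s_1/s_0\le L(5/8)^m\le1/2$. Using $g_A\ge(2/3)^m$, we obtain

$$0\le q\le 2L(5/8)^m\cdot2L\cdot(3/2)^m=4L^2(15/16)^m\le1.$$

Finally, the definition of $q$ gives $g_A\bar s=s_1(g_A+\bar g_A)$. Equation (1) now follows from Lemma 3. ∎

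**Proof of Lemma 5.** Condition on the type $d$ of the block. Each armed position outside $I$ is passed independently with probability $1/2$. Therefore

$$\Pr[\text{plan}=(\alpha,\infty)\mid d]=\sum_{A:\,A_I=\alpha}p_d(A)\,2^{|\alpha|-|A|}=s_d\,2^{|\alpha|}\mu(\alpha). \tag{4}$$

Given this plan, the lock survives with probability $\sigma(\alpha,z_I)$. Let $d'$ be the next type. By (1),

$$\mathbb E\big[\mathbf 1\{A_I=\alpha,\ \text{survival}\}\,s_{d'}\,\big|\,d\big]=\sum_{A:\,A_I=\alpha}s_d\,\nu_d(A)\,Ls_1=s_d\,\mu(\alpha)\,Ls_1.$$

Dividing by the probability of the event gives

$$\mathbb E[s_{d'}\mid d,\ A_I=\alpha,\ \text{survival}]=\frac{Ls_1\,2^{-|\alpha|}}{\sigma(\alpha,z_I)}. \tag{5}$$

Since $s_0\ne s_1$, this mean determines the law of $d'$, and it does not depend on $d$. Earlier blocks influence the current one only through $d$. So the law of the next plan depends only on $(\alpha,z_I)$.

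Applying (4) to the next block and averaging with (5) gives (2). By (4), a plan is safe with probability $s_d(5/4)^{|I|}\le(4/5)^{m-w}<1$ for either type. ∎

**Proof of Lemma 6.** (a) For both machines, the record within a block is the same function of the plan, the inputs $z_I$ and the triggers $D_I$. These triggers are independent of the plan. The first plans have the same law, so it remains to show that the shadow's plans follow the kernel $K$.

A shadow that begins a block with a safe plan begins it anchored. It stays anchored throughout the block with probability $3^{-|\alpha|}=\sigma(\alpha,\mathbf 0)$, and this event implies survival. Given survival, it therefore adopts the safe plan $(\alpha',\infty)$ with probability

$$\frac{\sigma(\alpha,\mathbf 0)}{\sigma(\alpha,z_I)}\,K\big((\alpha',\infty)\mid\alpha,\mathbf 0\big)=K\big((\alpha',\infty)\mid\alpha,z_I\big),$$

where the equality is (2). Rule 4 distributes the remaining mass over unsafe plans in the correct proportions.

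(b) The anchor changes only through triggers and the draw in rule 3, neither of which uses an input. An unanchored shadow never becomes anchored.

(c) A new block starts within $m$ steps. If the shadows are anchored at that point, they hold the same plan and no stored inputs, so their states are equal. Otherwise each is dead or holds an unsafe plan, and both are dead $m$ steps later. ∎

### 7.3 Proofs for Decoys

**Proof of Lemma 7.** Locks outside $U$ ignore the actions. Fix the tape, the noise and a lock in $U$. A *checkpoint* is the moment between the kill coin and the restart coin of a round outside $J$.

We first show by induction that the anchor at each checkpoint does not depend on the actions. Compare any execution with a reference execution in which every bit $G$ is forced to zero. By Lemma 6(b), their anchors agree as long as their lottery coins agree.

By (3), the coins can differ only after a checkpoint with anchor $\bot$ at which $G=1$ and $r^0=0$. There are two cases.

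- If $W=0$, a restart inside the run loads the same state into both executions, and both then use $\kappa=\kappa^0$.
- If $W=1$, the reference anchor stays $\bot$, and the other execution is killed by $\kappa=1$.

In either case the anchors agree at the next checkpoint.

Now take two action sequences with the same window. We may assume that the window is full, since otherwise the sequences are equal. It then contains at least $3m-1$ complete rounds, and one of the first $w+1$ lies outside $J$.

At that round's checkpoint, the two executions have the same anchor. From then on they have the same inputs and password bits, hence the same lottery coins and anchors. At least $3m-w-2\ge2m$ complete rounds follow. Any kill or restart makes the states equal, and if there is none, Lemma 6(c) does. Equal states remain equal. ∎

**Proof of Lemma 8.** With the actions and noise fixed, the $k$ locks are independent in both systems. We compare them one at a time. The keys are uniform, so the true locks receive blind inputs.

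*Locks outside $U$.* Only their statuses appear in the views. Condition on a true lock's past statuses and lottery coins. If it is alive at the end of round $t$, its state has law $\zeta_t$. This follows by induction: a restart produces $\zeta_t$, and conditioning on survival of step $t$ turns $\zeta_{t-1}$ into $\zeta_t$. A live true lock therefore dies at step $t$ with conditional probability $\eta_t$, exactly as in the decoy.

*Locks in $U$.* We first check that the coins in (3) behave like ordinary coins. The password is uniform, so $\Pr[G=1]=4^{-n}=\rho^2$. Hence

$$\Pr[r=1]=\frac{\rho}{1+\rho}+\frac{\rho^2}{1+\rho}=\rho.$$

Until $\kappa$ is used, the shadow's trajectory depends on $(r^0,G)$ only through $r$. If $r=0$ or $W=0$, then $\kappa=\kappa^0$ has bias $\rho$. If $r=W=1$, its conditional bias is

$$\frac1\rho\left(\frac{\rho}{1+\rho}\cdot\rho^2+\frac{\rho^2}{1+\rho}\right)=\rho.$$

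So every lottery coin has bias $\rho$ given the shadow's past trajectory and the earlier lottery coins. The shadow thus has the same law as under an ordinary lottery.

Condition on the lottery coins and on the keys in the rounds of $J$. The restarts cut the record into independent segments, and kills act identically in both systems. Until it is killed, a segment starting after round $t$ is distributed as the lottery-free machine, given blind inputs through step $t$ and conditioned on being alive then. By Lemma 6(a), averaged over the inputs in $J\cap[t]$, this law is the same for the lock and the shadow. The records and keys determine the views. ∎

**Proof of Lemma 9.** Consider the true system at any layer, or a decoy at a layer of $S$. Every coin that affects the statuses in that transition has its stated bias, independently, given the state and action. If lock $i$ steps with armed bit $A$ and key $b$, then

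$$f_h^v(x,a)=v(y_h)-\tfrac23\,A\,\mathbf 1\{a\ne b\}\big(v(y_h)-v(y_h^{i\to0})\big), \tag{6}$$

where the last term is zero for a dead lock. At the end of a round, $f_h^v=(\Lambda v)\circ y_h$. At other idle layers, $f_h^v=v\circ y_h$. This proves the second assertion.

Since $v$ is nondecreasing, the maximum of (6) over $a$ is $v(y_h)$. So every true function $f$ at layer $h$ satisfies

$$V_f=v\circ y_h\quad\text{for some }v\in\Gamma_h. \tag{7}$$

Its backup is then $f_{h-1}^v$, which proves closure for the true system.

For a decoy, call a layer *exceptional* if it is an idle layer, other than the first, of a round immediately before a run. We prove two statements about the decoy's functions at non-exceptional layers, by downward induction:

- Equation (7) holds.
- If the layer's round is outside $J$, then $v$ does not depend on the coordinates in $U$.

*Rounds in $J$.* A step of a lock in $U$ obeys (6) and leaves $v$ unchanged. A step of any other lock replaces $v$ with $E_hv$. The lottery replaces $v$ with $\Lambda v$, and the other idle layers leave it unchanged. Each result lies in $\Gamma_h$. The same computation covers the functions introduced at layers of $S$.

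*The idle layers just before a run.* Let $v\circ y$ be the value at the first layer of the run. Backing it up through these layers gives the largest expectation of $v\circ y$ that a policy can achieve across them.

The seed determines the passwords, and their stretches are disjoint. A policy can therefore play them all. Every lock in $U$ then enters the run alive, since it is either anchored after the kill coin or restarted by (3). No policy affects the other locks. By monotonicity this policy is optimal, so the value at the first idle layer is $(\Lambda v^U)\circ y$. Both statements hold there.

*All remaining layers.* By induction, $v$ ignores the coordinates in $U$. A backup produces $v$, $E_hv$ or $\Lambda v$, and these also ignore $U$. This completes the induction.

If $h\in S$ and $h<H$, then layer $h+1$ is not exceptional. By (7), the backup of every decoy function at layer $h+1$ is some $f_h^v$, which the decoy contributes. For $h\notin S$, closure holds by definition. ∎

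By (7), $V_f$ is constant on initial states for every $f\in\mathcal F_1$. One can therefore prepend the fixed start state assumed by Xie et al. (2023), and their guarantee for GOLF applies to our instances.

### 7.4 Proofs for the Lower Bound

**Proof of Theorem 1, part 1.** The function $P_HR$ is the true function at layer $H$. Lemma 9 then gives Assumption 1.

A policy that always plays the key loses a lock only to a kill coin. Its value is at least $1-kn2^{-n}\ge0.99$.

The law of the noise does not depend on the policy. At a given layer, the window, locks, key and action together take at most

$$4^{6mk}\,(1+4^m)^k\cdot4\cdot4\le2^{15mk}=2^{4500w^2n}$$

values. Taking $\beta_h$ to be the law of the noise times the uniform law on these values bounds $C_{\rm cov}$.

There are at most $2^HN+1$ systems, and each contributes at most $H2^H$ functions. Hence $\log|\mathcal F|=O(H^3)$. Appendix A.2 shows that $\ell=H^{O(1)}$.

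**Proof of Theorem 1, part 2.** We may assume that the algorithm uses exactly $T$ episodes and $T$ calls.

*Step 1: removing the encoding.* Two episodes share a seed with probability at most $T^22^{-H}$. Condition on distinct seeds, so that no latent state is visited twice.

Modify the oracle so that it treats any string not yet observed at a layer as unused at that layer. The modified execution never consults the encoding of an unvisited state. Given its history, a listed but unobserved string is a valid code at a given layer with probability at most $2\cdot2^{-H}$. The modification therefore changes the execution with probability at most $2HT^22^{-H}$.

In the modified execution, each new observation is uniform among the strings not yet seen at its layer. We may thus draw all observations in advance, independently of everything else.

*Step 2: the ideal execution.* Now also delete the true functions from the classes, and report every reward as zero. Call the result the *ideal execution*.

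The noise and the window evolve without reference to the true system. By Lemma 7, all decoy functions, including their backups, depend only on these two parts. The actions in the ideal execution are therefore independent of the true system's randomness.

Run the true system on these actions. The ideal execution agrees with that of Step 1 unless one of the following occurs:

- $\mathcal E_0$: some episode ends with all true locks alive.
- $\mathcal E_S$: restoring the true functions changes the answer to some ideal call whose layer set is $S$.

*Step 3: the reward is not found.* The true locks receive independent blind inputs. A lock that ends alive has either survived all $n$ steps or been restarted. By Lemma 4 and $n\ge2m\ge600$, this has probability at most

$$(4/5)^{n-m}+n2^{-n}\le0.9^n.$$

Hence

$$\Pr[\mathcal E_0]\le T\cdot0.9^{kn}\le2^{H/20-H/14}.$$

*Step 4: replacing the true system by a decoy.* Fix $S$, and condition on all the randomness of the ideal execution. By Lemma 9, the event $\mathcal E_S$ is determined by the names of the true functions at layers in $S$ and by the true views at those layers.

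Draw one additional decoy of type $S$, with random names unused by the pool. The seeds are distinct, so its tapes in the $T$ episodes are independent. By Lemma 8, its names and views at layers in $S$ have the same conditional law as the true ones.

Let the *transcript* be the sequence of moves returned by the oracle. If adding this decoy changes the answer to any ideal call, it changes the transcript at the first such call. Therefore

$$\Pr[\mathcal E_S]\le\Pr[\text{adding the extra decoy changes the ideal transcript}]. \tag{8}$$

*Step 5: one decoy has little influence.* Put the extra decoy in the pool, with its own inclusion bit. Fix all randomness except the inclusion bits. We show that the transcript is computed from these bits by a circuit of small depth.

The number of possible moves is at most $Z=2^{(\ell+1)T}$. A move is legal when all its functions are included, which is a conjunction of inclusion bits. The earlier answers determine the next call. They therefore determine the payoff of each of its at most $Z^H$ plays, whether legal or not.

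For an opening move $u$ and a possible payoff $\theta$, consider the statement that $u$ is legal and guarantees at least $\theta$. It is expressed by the formula

$$\mathrm{legal}(u)\wedge\bigwedge_{u_2}\Big(\neg\mathrm{legal}(u_2)\vee\bigvee_{u_3}\big(\mathrm{legal}(u_3)\wedge\cdots\big)\Big),$$

which ends in constants comparing each payoff with $\theta$.

The answer is $u$ exactly when there is a $\theta$ that $u$ guarantees, such that no move guarantees more and no lexicographically earlier move guarantees $\theta$. This is a circuit of depth $O(H)$ and size $Z^{O(H)}$.

A given transcript occurs exactly when $T$ such conditions hold. Encode transcripts using $T\log_2Z$ bits. Each bit is a disjunction over at most $Z^T$ transcripts, so it has a circuit of depth $O(H)$ and size $Z^{O(T+H)}$. The logarithm of this size is $2^{O(H)}$.

Apply Lemma 10 from Appendix A.1 to each bit of the transcript and sum. The expected number of inclusion bits whose flip changes the transcript is at most

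$$T\log_2Z\cdot\big(2^{O(H)}\big)^{O(H)}=2^{O(H^2)}.$$

Now average over the remaining randomness. The $N+1$ decoys of type $S$ are exchangeable, so their bits are equally likely to have this property. Setting the extra decoy's bit to zero gives the original ideal execution. By (8),

$$\Pr[\mathcal E_S]\le2^{O(H^2)}/N.$$

*Conclusion.* There are at most $2^H$ sets $S$. The probability that the algorithm ever receives a reward is thus at most

$$(2H+1)T^22^{-H}+2^{H/20-H/14}+2^{O(H^2)-H^3}.$$

This is below $0.01$ once $n$, and hence $H$, is large enough. ∎

**Proof of Corollary 2.** Suppose an algorithm has width $w(H)=o(H^{1/3})$. Suppose also that, for $\varepsilon=1/2$ and four actions, its budget is at most $(C_{\rm cov}H\log|\mathcal F|\log|\mathcal X|)^p$ for an integer $p\ge1$.

Put $c=10^5p$ and apply Theorem 1 with $n=cw$, so that $H=2c^2w^3$. For large $w$ we have $w(H)\le w$, and the budget is at most

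$$2^{4500pcw^3}H^{O(p)}\le2^{10^4pcw^3}=2^{H/20}.$$

Executing the output policy earns a reward with probability at least $\tfrac12\cdot0.49>0.01$. This contradicts Theorem 1. ∎

## 8 Conclusion

Under coverability and Bellman completeness, planning from exploratory data needs only one-layer regression, and exploration is possible with an $H$-layer oracle. We have shown that exploration cannot be reduced efficiently to optimization over $o(H^{1/3})$ layers, whatever the objective and with up to $H$ alternating moves. Local methods such as MOFFLE therefore depend on structure beyond these two conditions.

The result has limits. It concerns black-box access to a value class, in episodes without resets, with the layers of each call specified by the learner. It does not exclude algorithms that exploit a particular parameterization or an additional function class. For constant width, the bound is exponential in $H$ but only quasi-polynomial in $C_{\rm cov}$. We do not know whether that dependence is tight, or where between $H^{1/3}$ and $H$ efficiency becomes possible.

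## References

- N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.
- P. Amortila, D. Foster and A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
- R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 1997.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- *Computationally efficient reinforcement learning under linear Bellman completeness.* arXiv:2612.08768, 2026.
- C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. On oracle-efficient PAC RL with rich observations. *NeurIPS*, 2018.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.
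- M. Furst, J. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 1984.
- N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640, 2024.
- N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815, 2021.
- D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.
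- Z. Mhammedi, A. Block, D. Foster and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023a.
- Z. Mhammedi, D. Foster and A. Rakhlin. Representation learning with multi-step inverse kinematics. *ICML*, 2023b.
- Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- D. Misra, M. Henaff, A. Krishnamurthy and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang and A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. arXiv preprint, 2021.
- D. Rohatgi and D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.
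- Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy and W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*, 2023.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Auxiliary Results

### A.1 Average Sensitivity of Bounded-Depth Circuits

**Lemma 10 (Boppana, 1997).** There is an absolute constant $c_0$ with the following property. Let $\varphi$ be a Boolean function computed by a circuit of depth $D$ and size $s\ge2$, with negations and with AND and OR gates of unbounded fan-in. For a uniformly random input, the expected number of coordinates whose flip changes $\varphi$ is at most $(c_0\log s)^D$.

### A.2 Length of the State Encoding

The numbers $\chi_I(z)\chi_I(z')$ and $\sigma(A,z)$ are multiples of $3^{-m}$, and $\mu(z)$ is a multiple of $4^{-m}$. Both $1/\sigma(A,z)$ and $L\le4^m$ are integers. It follows that $s_0$ and $s_1$ are ratios of $O(m)$-bit integers. It also follows that all the probabilities $p_d(A)$ and $q(A,z)$ share a denominator of size $2^{O(m)}$.

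The probabilities of surviving up to $n$ blind steps therefore share a denominator of size $2^{O(n)}$. So each $\eta_t$ has denominator $2^{O(n)}$, and $\log M=O(n^2)$. A latent state is described by $O(H+Hk\log M+mk)$ bits. The number of true and pool functions is $2^{O(H^3)}$. Hence $\ell=H^{O(1)}$.
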